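# A Simple Proof That Heavy Hitters Can Be Enumerated from Lossy or Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batman, Impagliazzo, Murray and Paturi [1] showed how to find, from corrupted samples, a list containing every string of probability at least $\epsilon$ under an arbitrary distribution on $\{0,1\}^n$. Their running time is polynomial when bits are erased independently with constant probability $\mu<1$. It is $\mathrm{poly}(n)(1/\epsilon)^{O(\log\log 1/\epsilon)}$ when bits are flipped independently with a known constant probability $\nu<1/2$. We give one short argument that handles both kinds of independent error at any known constant rate. It also improves the noisy bound: the time is $\mathrm{poly}(n,1/\epsilon)$ and the list has at most $4/\epsilon^2$ strings. The algorithm consists of a single reweighting rule, and the analysis needs only a second moment calculation. We also shorten the proof for the more general erasure model of [1], in which erasures may depend on each other and on the string.

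**Keywords:** Population Recovery, Heavy Hitters, Multiplicative Weights.

## 1 Introduction

Imagine that you maintain a program with thousands of on/off settings, and you would like to test each release on the configurations that are popular with your users. The users send you reports, but to protect their privacy they first flip each setting with some probability. With so many settings, essentially no report is correct in its entirety. Moreover, a large share of the users have configurations that nobody else has, so you cannot treat the reports as noisy copies of a few originals. Fortunately, you do not need to know how popular each configuration is. You would be happy with a short list that misses none of the popular ones.

This is the *enumeration* problem of Batman, Impagliazzo, Murray and Paturi [1]. Their algorithm for noisy samples has several layers. It clusters the candidate strings around centers, and then searches each cluster with a potential function built from a threshold test on Hamming weight. The search separates typical positions from exceptional ones, recurses on two parameters, and finishes by brute force. It takes quasi-polynomial time.

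We replace these layers by one rule. We grow each candidate a bit at a time, and keep with it a weighting of the population. Suppose that a weighted fraction $p\le 1/2$ of the population is in the minority on the next bit. If the candidate follows the minority, we discard the majority. If it follows the majority, we only multiply the weight of the minority by $1-p$. The total weight thus shrinks by a factor of $p$ or of $1-p^2$. The squares of these two factors sum to at most 1, which keeps the list short. The variance caused by noise grows only polynomially in the factor by which the weight has shrunk, which keeps the number of samples small.

### 1.1 Problem Definitions and Formal Statements of the Results

**Underlying distribution.** There is an unknown distribution $D$ on $\{0,1\}^n$, about which we assume nothing. Each sample is produced independently, by drawing $x$ from $D$ and showing the algorithm a corrupted version $y$.

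**Error models.** In the *noisy* model, each bit of $x$ is flipped independently with probability $\nu<1/2$. As in [1], the algorithm knows $\nu$.

In the *lossy* model, some bits of $x$ are replaced by $*$ and the others are *revealed*. In the basic version each bit is erased independently with probability $\mu<1$. More generally, call an erasure process *$(\alpha,\beta)$-bounded* if there is an integer $t\geq 1$ such that, conditioned on any $x$,

- each set of at least $t$ positions is entirely erased with probability at most $\alpha$, and
- each set of fewer than $t$ positions is entirely revealed with probability at least $\beta$.

**Goal.** A *heavy hitter* is a string of probability at least $\epsilon$ under $D$. Given $\epsilon,\delta\in(0,1/2]$, an *enumeration algorithm* outputs a list that contains all heavy hitters with probability at least $1-\delta$.

We prove the following.

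**Theorem 1 (lossy samples).** *There is an enumeration algorithm that, given $\beta>0$, works for every $(\epsilon^2/16,\beta)$-bounded erasure process. It lists at most $4/(\beta\epsilon^2)$ strings and runs in time $\mathrm{poly}(n,1/\epsilon,1/\beta,\log(1/\delta))$. It remains correct if an adversary reveals any of the erased bits.*

Independent erasures with constant $0<\mu<1$ qualify, with $t=\lceil\log_{1/\mu}(16/\epsilon^2)\rceil$ and $\beta=(1-\mu)^t=\epsilon^{O(1)}$. So do $t$-wise independent erasures at that rate. The general model of [1], which takes $\alpha=\epsilon^3/64$ (or $o(\epsilon^2)$) and $\beta=\epsilon^{O(1)}$, is also covered.

**Theorem 2 (noisy samples).** *Let $0\le\nu<1/2$ be known, and put $\sigma^2=\nu(1-\nu)/(1-2\nu)^2$. There is an enumeration algorithm for the noisy model that lists at most $4/\epsilon^2$ strings, uses*
$$O\!\left((1+\sigma^2)\,n^3\,(2/\epsilon)^{2+2\sigma^2}\log\frac{n}{\epsilon\delta}\right)$$
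*samples, and runs in time polynomial in this bound. For constant $\nu$, the time is $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$.*

Replacing each $*$ by a fair coin turns independent erasures into noise with $\nu=\mu/2$. Hence Theorem 2 alone settles both basic models at known rates, and a reader interested only in those can skip Section 3.1.

Time is counted in arithmetic operations. For rational parameters, all numbers that arise have polynomial length. The two theorems contain the two enumeration results of [1]. That paper also proves a lower bound and a duality theorem for estimation, which we do not revisit.

### 1.2 State-of-the-Art

Most work in this area concerns the harder problem, posed by Dvir et al. [5], of *estimating* the probabilities of strings. For independent erasures at a known constant rate, Moitra and Saks [10] solved it in polynomial time. De, O'Donnell and Servedio [3] and Polyanskiy, Suresh and Wu [11] later obtained sharp bounds. These algorithms also give enumeration, but they rely on the exact law of the erasures.

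For noisy samples, Wigderson and Yehudayoff [12], Lovett and Zhang [9], and De, Saks and Tang [4] gave successively faster algorithms, the last of them polynomial. All three have running times that grow with the support size of $D$. With unrestricted support and constant $0<\nu<1/2$, estimation needs $\exp(\Omega(n^{1/3}))$ samples even for small constant accuracy [3,11]. So Theorem 2 cannot be obtained by way of estimation. To our knowledge, the algorithm of [1] is the only earlier one that enumerates in this setting in time polynomial in $n$, and no algorithm polynomial in both $n$ and $1/\epsilon$ was known.

Several of our ingredients are borrowed. The unbiased estimator for a bit comes from [5]. It is used in [1] inside a potential function that must be large when a heavy hitter is present, and our potential plays the same role. Damping a string according to its distance from a target appears in [9,4]. Our weights are those of the weighted majority method [8], in the linear form used in [2]. Choosing a step so that a potential drops by about its square is familiar from boosting [6]. Our contribution is the choice of penalties, which makes one quantity bound both the list size and the variance. The proof of Theorem 1 keeps the plan of [1], finding centers and then looking near them, but selects the centers in a single greedy pass.

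## 2 Branch-and-Prune Algorithms

Both algorithms use the branch-and-prune scheme of [5,1], which goes back at least to Goldreich and Levin [7]. Start with the set $S_0$ containing only the empty string. In stage $m=1,\dots,n$, form
$$T_m=\{u0,\,u1 : u\in S_{m-1}\},$$
draw a fresh batch of samples, and use it to select a subset $S_m\subseteq T_m$. The output is $S_n$.

There are two things to check.

**Efficiency.** Every $S_m$ has at most $s$ elements, where $s$ is the claimed list size. In our algorithms this holds whatever the samples are.

**Correctness.** With probability at least $1-\delta$, no prefix of a heavy hitter is pruned.

When we analyze a stage, we condition on all earlier stages. The candidates, and any data attached to them, are then fixed and independent of the current batch.

## 3 Enumeration Algorithms

### 3.1 Lossy Samples

Here we prove Theorem 1. Let $s=4/(\beta\epsilon^2)$ and $\gamma=\min(\epsilon^2/16,\ \beta\epsilon/2)$. In stage $m$, draw $N=O(\gamma^{-2}\log(ns/\delta))$ samples and truncate them to length $m$. A sample is *consistent* with a string if the two agree on every revealed position. We prune as follows.

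1. Go through $T_m$ once. Whenever the current string is consistent with at least $\epsilon N/2$ unmarked samples, call it a *center* and mark those samples.
2. For each center $u$ in turn, fill in the erased positions of all $N$ samples with the corresponding bits of $u$. Put into $S_m$ every string of $T_m$ that results at least $\beta\epsilon N/2$ times.

**Efficiency.** There are at most $2/\epsilon$ centers and each contributes at most $2/(\beta\epsilon)$ strings, so $|S_m|\le s$.

**Correctness.** For $u,v\in T_m$, let $\Delta_{u,v}$ be the set of positions where they differ. Say that a sample *comes from* $v$ if its original $x$ begins with $v$. Consider the $O(s^2)$ events of the following forms:

- the sample comes from $v$;
- $\Delta_{u,v}$ is entirely erased;
- the sample comes from $v$ and $\Delta_{u,v}$ is entirely revealed.

By Hoeffding's inequality, with probability at least $1-\delta/n$ all their empirical frequencies are within $\gamma$ of their probabilities. Assume this, and let $v\in T_m$ be a prefix of a heavy hitter.

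We claim that some center $u$ has $|\Delta_{u,v}|<t$. Suppose not. At least $3\epsilon N/4$ samples come from $v$. A center $u$ can mark such a sample only if $\Delta_{u,v}$ is entirely erased, so it marks at most $(\epsilon^2/16+\gamma)N\le\epsilon^2N/8$ of them. Together the centers mark at most $\epsilon N/4$ of them. Thus at least $\epsilon N/2$ were unmarked when $v$ was examined, and $v$ is itself a center. Since $|\Delta_{v,v}|=0<t$, this is a contradiction.

For this center $u$, at least $(\beta\epsilon-\gamma)N\ge\beta\epsilon N/2$ samples come from $v$ and reveal $\Delta_{u,v}$. Filling in any one of them from $u$ gives $v$, so $v\in S_m$. A union bound over the $n$ stages gives correctness.

Finally, we used only lower bounds on the frequencies of the first and third kinds of event, and upper bounds on the second. Revealing more bits preserves all of these bounds. ∎

### 3.2 Noisy Samples

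Here we prove Theorem 2. Let $s=4/\epsilon^2$.

Each candidate $u\in\{0,1\}^m$ carries *penalties* $\lambda_1,\dots,\lambda_m\in[0,1]$ and a *score* $w(u)$. The empty string has score 1. For real $a$, put $\ell(a,0)=a$ and $\ell(a,1)=1-a$, so that on bits $\ell$ indicates disagreement. Define the weight function and the *potential* of $u$ by
$$G_u(x)=\prod_{i=1}^m\bigl(1-\lambda_i\,\ell(x_i,u_i)\bigr),\qquad Q(u)=\mathbf{E}_{x\sim D}[G_u(x)].$$
On $\{0,1\}^n$ we have $0\le G_u\le1$, and $G_u(x)=1$ if $x$ begins with $u$. Hence $Q(u)\ge\epsilon$ whenever $u$ is a prefix of a heavy hitter. The score will serve as our running estimate of $Q(u)$.

**The rule.** To extend $u\in S_m$, we first estimate the weighted fraction $q\in[0,1]$ of strings whose next bit is 1. Call $q$ *accurate* if
$$\bigl|\mathbf{E}[G_u(x)\,x_{m+1}]-q\,Q(u)\bigr|\le\frac{\epsilon}{2n}.\tag{1}$$
Let $p=\min(q,1-q)$. The *majority bit* is 1 if $q\ge1/2$ and 0 otherwise, and the other bit is the *minority bit*. Both children $ub$ inherit the penalties of $u$, and we set:

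| appended bit $b$ | penalty $\lambda_{m+1}$ | score $w(ub)$ |
|---|---|---|
| majority | $p$ | $(1-p^2)\,w(u)$ |
| minority | $1$ | $p\,w(u)$ |

A child is kept in $S_{m+1}$ exactly when its score is at least $\epsilon/2$.

The theorem follows from three properties of this rule.

1. Whatever values of $q$ are used, $|S_m|\le s$, and every $u\in S_m$ satisfies $\exp(\sum_i\lambda_i^2)\le s$.
2. If all values of $q$ are accurate, no prefix of a heavy hitter is pruned.
3. With the stated number of samples, all values of $q$ can be made accurate with probability at least $1-\delta$.

**Property 1.** Since $(1-p^2)^2+p^2\le1$, the sum of the squared scores never increases from one stage to the next. It starts at 1, and each member of $S_m$ contributes at least $\epsilon^2/4=1/s$. So $|S_m|\le s$.

Next, a step with penalty $\lambda$ multiplies the score by at most $e^{-\lambda^2/2}$. Indeed, $1-p^2\le e^{-p^2/2}$ in the first row of the table, and $p\le1/2\le e^{-1/2}$ in the second. Therefore $\exp(\sum_i\lambda_i^2)\le w(u)^{-2}\le s$.

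**Property 2.** Consider a child $ub$ with new penalty $\lambda$, and let $r=\ell(q,b)$. Then $r=p$ for the majority bit and $r=1-p$ for the minority bit, so both rows of the table say
$$w(ub)=(1-\lambda r)\,w(u).$$
By (1), $\mathbf{E}[G_u(x)\,\ell(x_{m+1},b)]$ is within $\epsilon/(2n)$ of $rQ(u)$ for either value of $b$. Hence
$$Q(ub)=Q(u)-\lambda\,\mathbf{E}[G_u(x)\,\ell(x_{m+1},b)]\le(1-\lambda r)\,Q(u)+\frac{\epsilon}{2n}.$$
The empty string has $Q=w=1$, and $0\le 1-\lambda r\le1$. By induction, $Q(u)-w(u)\le m\epsilon/(2n)\le\epsilon/2$ for every $u\in T_m$. A prefix of a heavy hitter has $Q(u)\ge\epsilon$, so its score is at least $\epsilon/2$ and it is kept.

**Property 3.** From a noisy sample $y$, form $z_i=(y_i-\nu)/(1-2\nu)$. Conditioned on $x$, the $z_i$ are independent, with mean $x_i$ and variance $\sigma^2$. Fix $u\in S_m$. Each factor of $G_u$ is an affine function of its own coordinate. So $G_u(z)$ and $G_u(z)z_{m+1}$ are unbiased estimators of
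$$Q=Q(u)\qquad\text{and}\qquad A=\mathbf{E}[G_u(x)\,x_{m+1}].$$
Conditioned on $x$, the $i$th factor of $G_u(z)$ has mean in $[0,1]$ and variance $\sigma^2\lambda_i^2$. By Property 1,
$$\mathbf{E}[G_u(z)^2\mid x]\le\prod_{i=1}^m(1+\sigma^2\lambda_i^2)\le\exp\Bigl(\sigma^2\sum_i\lambda_i^2\Bigr)\le s^{\sigma^2}.$$
Both estimators therefore have variance at most $V=(1+\sigma^2)s^{\sigma^2}$.

The rest is routine sampling. Let $\gamma=1/\lceil10n/\epsilon\rceil$. By Chebyshev's inequality, an average over $\lceil4V/\gamma^2\rceil$ samples is within $\gamma$ of its mean with probability at least $3/4$. The median of $O(\log(ns/\delta))$ such averages fails to be within $\gamma$ with probability at most $\delta/(2ns)$. Compute estimates $\hat Q$ and $\hat A$ in this way, using the same batch for all candidates in a stage. There are at most $2ns$ estimates in the whole run, so with probability at least $1-\delta$ all are within $\gamma$.

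Now choose $q\in\{0,\gamma,2\gamma,\dots,1\}$ to minimize $|\hat A-q\hat Q|$. Since $0\le A\le Q\le1$, some grid point has $|A-qQ|\le\gamma$. At every grid point, $|\hat A-q\hat Q|$ and $|A-qQ|$ differ by at most $2\gamma$. So the chosen $q$ has $|A-qQ|\le5\gamma\le\epsilon/(2n)$, which is (1).

The $n$ stages use $O(nV\gamma^{-2}\log(ns/\delta))$ samples in total, which is the bound in Theorem 2. Each sample takes $O(ns)$ operations to process, and each choice of $q$ takes $O(n/\epsilon)$. ∎
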